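# On the Differentiability of Solutions of Semidefinite Obstacle Problems

Claude

*Autonomous unpublished manuscript*

We study the interior regularity of minimizers of the Dirichlet energy, with a Hölder continuous load, among mappings with values in a closed convex set $K$. For the cone of positive semidefinite matrices we prove the optimal regularity $C^{1,1}$, with sharp dependence of the estimate on the size of the matrices. The same regularity holds for every $C^2$-cone reducible set. For an arbitrary $K$ the derivative has modulus of continuity $t\sqrt{\log(1/t)}$, with a constant independent of $K$. In three or more variables this modulus cannot be improved, even for a constant load and a set given by a strictly feasible linear matrix inequality.

*Keywords:* Semidefinite complementarity, obstacle problem, optimal regularity, cone reducibility, spectral sets.

*2020 Mathematics Subject Classification:* 35J88, 35B65, 35R35, 15A18, 90C22.

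## 1. Introduction

Let $\mathbb S^{p\times p}$ be the space of symmetric $p\times p$ matrices with the Frobenius scalar product, and let $[X]_+$ be the metric projection of $X$ onto the cone $\mathbb S^{p\times p}_+$ of positive semidefinite matrices. The differentiability properties of this matrix function are well understood (see Sun and Sun [17] and Shapiro [16]). Here we ask how differentiable the solutions of the equation
$$U=[U+\Delta U-F]_+ \tag{1}$$
are, where $U$ and $F$ are symmetric matrix valued functions of $x\in\mathbb R^n$.

Equation (1) says that $U\succeq0$, $F-\Delta U\succeq0$ and $U(F-\Delta U)=0$. With $F=\Delta G$ it describes the projection of a matrix field $G$ onto the positive semidefinite fields in the Dirichlet norm. For $p=1$ it is the classical obstacle problem. For $p\ge2$ the order is not a lattice order, and the kernel of $U(x)$ can both rotate and change its dimension.

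More generally, let $K$ be a nonempty closed convex subset of a finite dimensional Euclidean space $\mathbb E$. Let $B_1$ be the unit ball of $\mathbb R^n$, $n\ge2$, and let $f:B_1\to\mathbb E$ be bounded and measurable. A $K$-valued mapping $u\in H^1(B_1;\mathbb E)$ solves the *obstacle problem* with load $f$ if
$$\int_{B_1}\langle\nabla u,\nabla(v-u)\rangle+\langle f,v-u\rangle\ge0\quad\text{for all $K$-valued } v\in u+H^1_0(B_1;\mathbb E). \tag{2}$$

In the scalar case, solutions with regular data are of class $C^{1,1}$ and in general not of class $C^2$ (Frehse [11], Brezis and Kinderlehrer [3]). This is the starting point of the theory of the free boundary (see [5]). For systems, optimal regularity is known for constraints with a smooth boundary (see Duzaar [9] for the basic theory, and Figalli, Kim and Shahgholian [10]). It is also known for the membrane constraints $u_1\ge\dots\ge u_N$ of Chipot and Vergara-Caffarelli [6], where it was proved by Savin and Yu [14]. Eigenvalue constraints arise in models of liquid crystals and were studied, for different energies, by Geng and Tong [12].

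For a general convex set, penalization shows that $\Delta u$ is bounded, so that $Du$ has modulus of continuity $t\log(1/t)$. We are not aware of a better result, even for (1). We prove the following interior results for Hölder continuous loads. No sign condition on the load and no strict complementarity is assumed.

- Solutions of (1) are of class $C^{1,1}$. With the data measured in the spectral norm, the second derivatives have Frobenius norm $O(\sqrt p)$, as for $p$ uncoupled scalar problems (Theorem 3.1).
- Solutions of (2) are of class $C^{1,1}$ whenever $K$ is cone reducible in the sense defined below (Theorem 4.3). This covers all polyhedra, all convex sets given by permutation invariant polyhedral constraints on the eigenvalues, and almost all linear matrix inequalities.
- For every $K$, the derivative $Du$ has modulus of continuity $t\sqrt{\log(1/t)}$, with a constant independent of $K$ and of $\dim\mathbb E$ (Theorem 5.1).
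- For $n\ge3$ this modulus is attained, with a constant load and a strictly feasible $5\times5$ linear matrix inequality (Theorem 5.2). Thus convexity alone does not give $C^{1,1}$ regularity.

We use the following notion of Bonnans and Shapiro [2, Section 3.4.4].

**Definition 1.1.** A *reduction* of $K$ at $y\in K$, of dimension $k\ge0$, consists of a $C^2$ mapping $\Xi$ from a neighborhood $V$ of $y$ into $\mathbb R^k$ and a pointed closed convex cone $\mathcal C\subset\mathbb R^k$, such that $\Xi(y)=0$, $D\Xi(y)$ is onto and $K\cap V=\Xi^{-1}(\mathcal C)$. The set $K$ is *cone reducible* if it has a reduction at each of its points. □

In [16], strong semismoothness of the eigenvalues is obtained by writing them as positively homogeneous functions of a smooth mapping. Our argument in Section 4 iterates a reduction of this kind, each time at a smaller scale determined by the solution. Two other ideas come from scalar problems. The use of Harnack's inequality to obtain quadratic growth is classical (see [5]). Following a harmonic quadratic approximation from scale to scale is the approach of Andersson, Lindgren and Shahgholian [1].

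Our notation is as follows. Open balls are written $B_r(x)$, and $B_r:=B_r(0)$. Euclidean norms, including the Frobenius norm, are written $|\cdot|$, and operator norms $\|\cdot\|$. The tangent and normal cones to $K$ at $y$ are $T_K(y)$ and $N_K(y)$. The vector $\sigma(X)=(\lambda_1(X),\dots,\lambda_p(X))$ lists the eigenvalues of $X$ in nonincreasing order. We fix $\alpha\in(0,1]$ and write $\|f\|_\alpha$ for the sum of the supremum norm and the $\alpha$-Hölder seminorm. Unless stated otherwise, $C$ denotes constants depending only on $n$ and $\alpha$.

## 2. Functions with bounded Laplacian

We begin with the multiplier form of (2). The proof is a vector version of a classical argument (cf. [4]).

**Lemma 2.1.** *A $K$-valued mapping $u\in H^1(B_1;\mathbb E)$ solves (2) if and only if*
$$\Delta u=f+\nu,\qquad \nu(x)\in N_K(u(x)),\qquad|\nu(x)|\le\|f\|_\infty\quad\text{a.e.} \tag{3}$$

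**Proof.** Integration by parts shows that (3) implies (2). Conversely, let $u$ solve (2), put $m:=\|f\|_\infty$, and let $u_\varepsilon$ minimize
$$\int_{B_1}\tfrac12|\nabla v|^2+\langle f,v\rangle+\tfrac1{2\varepsilon}\operatorname{dist}(v,K)^2$$
over $u+H_0^1$. Then $\Delta u_\varepsilon=f+\nu_\varepsilon$, where $\nu_\varepsilon:=\varepsilon^{-1}(u_\varepsilon-\Pi_Ku_\varepsilon)$ and $\Pi_K$ is the metric projection onto $K$.

Let $K':=\{y:\operatorname{dist}(y,K)\le\varepsilon m\}$ and $\beta(y):=y-\Pi_{K'}y$. The mapping $\beta$ is monotone, Lipschitz continuous and zero on $K$. Hence $\beta(u_\varepsilon)\in H^1_0$ and $\langle\nabla u_\varepsilon,\nabla(\beta(u_\varepsilon))\rangle\ge0$ a.e. The vector $\beta(u_\varepsilon)$ has the direction of $\nu_\varepsilon$ and length $\varepsilon(|\nu_\varepsilon|-m)_+$. Therefore
$$0\ge\int_{B_1}\langle f+\nu_\varepsilon,\beta(u_\varepsilon)\rangle\ge\varepsilon\int_{B_1}(|\nu_\varepsilon|-m)_+^2,$$
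and so $|\nu_\varepsilon|\le m$.

Along a sequence $\varepsilon\downarrow0$, the mappings $u_\varepsilon$ converge weakly in $H^1$ and strongly in $L^2$ to a $K$-valued $u'\in u+H^1_0$, and $\nu_\varepsilon$ converges weakly in $L^2$ to some $\nu$. The inequalities $\langle\nu_\varepsilon,y-\Pi_Ku_\varepsilon\rangle\le0$, $y\in K$, pass to the limit. Thus $u'$ satisfies (3), and hence (2). A solution of (2) is determined by its boundary values, so $u'=u$. □

For $K=\mathbb S_+^{p\times p}$, the first two conditions in (3) are equivalent to (1).

A function with bounded Laplacian belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$. It is therefore of class $C^1$ and has a second order Taylor expansion almost everywhere. We use these facts, and the usual gradient estimates for Poisson's equation, without further mention (see [13]).

**Lemma 2.2.** *If $\varphi\ge0$ and $|\Delta\varphi|\le A$ in $B_R(x_0)$, then*
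$$\varphi(x)\le C\big(\varphi(x_0)+A|x-x_0|^2\big),\qquad x\in B_{R/2}(x_0).$$

**Proof.** Put $d:=|x-x_0|$. In $B_{2d}(x_0)$ the function $\varphi$ differs by at most $CAd^2$ from the harmonic function with the same boundary values. That function is nonnegative, so Harnack's inequality applies to it. □

For a differentiable mapping $w$ we write
$$\mathcal R_w(x):=w(x)-w(0)-Dw(0)x.$$
Suppose that $w$ is real valued and that $w$ and $\Delta w$ are bounded in $B_1$. Then $w=h+\Phi*(\mathbf 1_{B_1}\Delta w)$, where $\Phi$ is the fundamental solution of the Laplacian and $h$ is harmonic in $B_1$. Define the symmetric $n\times n$ matrices
$$Q_w(r):=D^2h(0)+\int_{r<|y|<1}D^2\Phi(y)\,\Delta w(y)\,dy,\qquad0<r\le1. \tag{4}$$
They depend linearly on $w$. Recall that $|D^2\Phi(y)|\le C|y|^{-n}$ and that $D^2\Phi$ has mean zero on spheres centered at the origin.

**Lemma 2.3.** *Let $|w|\le A$ and $|\Delta w|\le A$ in $B_1$. Then for $0<r\le1$,*
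$$\big|\mathcal R_w(x)-\tfrac12x^\top Q_w(r)x\big|\le CAr^2,\qquad|x|\le r/2, \tag{5}$$
$$|Q_w(r)|\le C\Big(A+r^{-2}\sup_{B_{r/2}}|w-w(0)|\Big). \tag{6}$$

**Proof.** The function $w_1:=\Phi*(\mathbf 1_{B_r}\Delta w)$ satisfies $|\nabla w_1|\le CAr$, so $|\mathcal R_{w_1}|\le CAr^2$ in $B_r$. The function $w_2:=w-w_1$ is harmonic in $B_r$, and $D^2w_2(0)=Q_w(r)$. Since $|h|\le CA$, we have in $B_{r/2}$
$$|D^3w_2|\le CA+CA\int_{|y|>r}|y|^{-n-1}dy\le CA/r.$$
Taylor's formula gives (5). Adding the expansions (5) at $x$ and $-x$ eliminates the linear term and gives (6). □

The next lemma is our criterion for a second order bound. It asks for quadratic growth above some scale $\rho$, and for decay of the irregular part of the Laplacian below that scale.

**Lemma 2.4.** *Suppose that in $B_1$ we have $|w|\le A$ and $\Delta w=g+\mu$, where $\|g\|_\alpha\le A$ and $|\mu|\le A$. Suppose also that for some $\rho\in[0,1]$,*
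$$|w(x)-w(0)|\le A(\rho+|x|)^2\quad\text{and}\quad\rho\,|\mu(x)|\le A|x|\qquad\text{a.e. in }B_1. \tag{7}$$
*Then $|\mathcal R_w(x)|\le CA|x|^2$ for $|x|\le1/2$, with $C$ independent of $\rho$.*

**Proof.** For $r\ge\rho$ we have $|Q_w(r)|\le CA$ by (6). For $0<r<\rho$ we subtract $g(0)$ from $\Delta w$ in (4) and obtain
$$|Q_w(r)-Q_w(\rho)|\le CA\int_{B_\rho}|y|^{-n}\big(|y|^\alpha+|y|/\rho\big)\,dy\le CA.$$
Now apply (5) with $r=2|x|$. □

**Remark 2.5.** Let $u$ solve (2) and let $x_0\in B_{1/2}$. The mapping $x\mapsto u(x_0+x/8)$ satisfies (3) in $B_4$, with the same set $K$ and with a load whose norm is no larger. A bound for its remainder $\mathcal R$ in $B_{1/2}$ is a bound for
$$\mathcal R(x_0,h):=u(x_0+h)-u(x_0)-Du(x_0)h,\qquad|h|<1/16.$$
Moreover, with $d:=x'-x$,
$$\big(Du(x')-Du(x)\big)h=\mathcal R(x,d+h)-\mathcal R(x,d)-\mathcal R(x',h).$$
Taking $|h|=|d|$ turns a uniform remainder bound into a modulus of continuity of $Du$ for $|d|<1/32$. Larger distances in $B_{1/2}$ are covered by the gradient estimate. In the proofs of Theorems 3.1, 4.3 and 5.1 it is therefore enough to take a solution in $B_4$ and estimate $\mathcal R_u$ in $B_{1/2}$. □

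## 3. The semidefinite cone

For the semidefinite cone the scales in Lemma 2.4 are explicit. They are the square roots of the eigenvalues of the solution.

**Theorem 3.1.** *Let $U$ solve (2) with $K=\mathbb S_+^{p\times p}$ and load $F$. Suppose that for all $x,x'\in B_1$,*
$$\|U(x)\|\le M,\qquad\|F(x)\|\le M,\qquad\|F(x)-F(x')\|\le M|x-x'|^\alpha.$$
*Then, with $C$ depending only on $n$ and $\alpha$,*
$$|\nabla U(x)-\nabla U(x')|\le C\sqrt p\,M\,|x-x'|,\qquad x,x'\in B_{1/2}. \tag{8}$$

**Proof.** We may take $M=1$ and work in $B_4$. By Lemma 2.1 the matrix $\Lambda:=F-\Delta U$ satisfies $\Lambda\succeq0$ and $\Lambda=P\Lambda P$ a.e., where $P(x)$ is the orthogonal projection onto $\ker U(x)$.

Let $x$ be a point at which $U$ has a second order expansion. For $\omega\in\ker U(x)$ the function $\omega^\top U\omega$ has a minimum at $x$, so $\omega^\top\Delta U(x)\omega\ge0$. Consequently
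$$0\preceq\Lambda\preceq PFP,\qquad\|\Lambda\|\le1,\qquad\|\Delta U\|\le2\quad\text{a.e.}$$
Lemma 2.2, applied with centers $0$ and $x$, now gives for every unit vector $\xi$ and every $x\in B_1$
$$\xi^\top U(x)\xi\le C\big(\xi^\top U(0)\xi+|x|^2\big),\qquad\xi^\top U(0)\xi\le C\big(\xi^\top U(x)\xi+|x|^2\big). \tag{9}$$

Let $e_1,\dots,e_p$ be orthonormal eigenvectors of $U(0)$ with eigenvalues $\rho_i^2$, where $1\ge\rho_1\ge\dots\ge\rho_p\ge0$. Fix $i$ and a unit vector $\xi\in\operatorname{span}\{e_i,\dots,e_p\}$, and put
$$w:=\xi^\top Ue_i,\qquad g:=\xi^\top Fe_i,\qquad\mu:=-\xi^\top\Lambda e_i.$$
We check (7) with $\rho=\rho_i$. Since $U(x)\succeq0$, the first inequality in (9) gives
$$|w(x)|\le\big(\xi^\top U(x)\xi\big)^{1/2}\big(e_i^\top U(x)e_i\big)^{1/2}\le C(\rho_i^2+|x|^2).$$
For a unit vector $\omega\in\ker U(x)$ the second inequality in (9) gives
$$\rho_i^2(\omega^\top e_i)^2\le\omega^\top U(0)\omega\le C|x|^2.$$
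Hence $\rho_i|\mu(x)|\le\rho_i|P(x)e_i|\le C|x|$.

By Lemma 2.4, $|\xi^\top\mathcal R_U(x)e_i|\le C|x|^2$ in $B_{1/2}$. Maximizing over $\xi$ we obtain
$$\sum_{j\ge i}\big(e_j^\top\mathcal R_U(x)e_i\big)^2\le C|x|^4.$$
The matrix $\mathcal R_U(x)$ is symmetric, so summation over $i$ gives $|\mathcal R_U(x)|\le C\sqrt p\,|x|^2$. The result follows by Remark 2.5. □

The solution $U(x)=\frac12(x_1)_+^2I_p$, with $F=I_p$, is not of class $C^2$. It also shows that the factor $\sqrt p$ in (8) is necessary.

## 4. Cone reducible sets

A general set has no eigenvalues to supply the scales. We construct instead a linear operator whose singular values play this role.

Let $(\Xi,\mathcal C)$ be a reduction of $K$ at $y$. In suitable $C^2$ coordinates $\Xi$ is a linear projection. Hence, for $y'\in K$ near $y$,
$$T_K(y')=D\Xi(y')^{-1}\,T_{\mathcal C}(\Xi(y')),\qquad N_K(y')=D\Xi(y')^\top N_{\mathcal C}(\Xi(y')). \tag{10}$$
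In particular, $\ker D\Xi(y)$ is the lineality space of $T_K(y)$.

**Lemma 4.1.** *Let $K$ be cone reducible and let $(\Xi,\mathcal C)$ be one of its reductions, of dimension $k$. Then $\mathcal C$ is cone reducible, and at every $z\in\mathcal C\setminus\{0\}$ it has a reduction of dimension at most $k-1$.*

**Proof.** At the origin the identity is a reduction. Let $s$ be a $C^2$ right inverse of $\Xi$ near $0$, with $s(0)$ the base point of the reduction. Since $\mathcal C$ is a cone, we may assume that $z\ne0$ is close to $0$. Put $y':=s(z)$ and let $(\Xi',\mathcal C')$ be a reduction of $K$ at $y'$. Near $z$ we have
$$\mathcal C=s^{-1}(K)=(\Xi'\circ s)^{-1}(\mathcal C').$$
By (10), $\ker D\Xi(y')$ lies in the lineality space of $T_K(y')$, which is $\ker D\Xi'(y')$. The range of $Ds(z)$ is a complement of $\ker D\Xi(y')$. Therefore $D(\Xi'\circ s)(z)$ is onto, and $(\Xi'\circ s,\mathcal C')$ is a reduction of $\mathcal C$ at $z$. The kernel of this derivative is the lineality space of $T_{\mathcal C}(z)$, which contains $z$. So the dimension is at most $k-1$. □

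The following proposition is the main step. The mapping $u$ in it need not solve any variational problem.

**Proposition 4.2.** *Let $K$ be cone reducible, let $S\subset K$ be compact and let $A\ge1$. There is a constant $L=L(n,K,S,A)$ with the following property. If $u:B_1\to K$ satisfies*
$$u(0)\in S,\qquad\|Du\|\le A,\qquad|\Delta u|\le A,$$
*then there is a linear mapping $\Theta$ from $\mathbb E$ into a Euclidean space, with $\|\Theta\|\le1$, such that for all $x\in B_1$,*
$$|\langle\xi,u(x)-u(0)\rangle|\le L\big(|\Theta\xi|\,|x|+|\xi|\,|x|^2\big),\qquad\xi\in\mathbb E, \tag{11}$$
$$|\Theta\nu|\le L\,|x|\,|\nu|,\qquad\nu\in N_K(u(x)). \tag{12}$$

**Proof.** We use induction on $k$, treating simultaneously all triples $(K,S,A)$ such that every point of $S$ has a reduction of dimension at most $k$. In this proof $c$ denotes constants depending only on $n,K,S,A$. It suffices to construct $\Theta$ with $\|\Theta\|\le c$, since we can then rescale it and enlarge $L$.

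Cover $S$ by finitely many balls centered in $S$, so small that the reduction at each center is defined, and has a surjective derivative, on a neighborhood of the closed ball of twice the radius. There is $\delta\in(0,1]$, independent of $u$, such that $u(B_\delta)$ lies in one of the doubled balls. Let $(\Xi,\mathcal C)$ be the corresponding reduction. For $|x|\ge\delta/2$, inequalities (11) and (12) hold with a suitable $L$ for any $\Theta$ with $\|\Theta\|\le c$. So we only consider $x\in B_{\delta/2}$.

The mapping $v:=\Xi\circ u:B_\delta\to\mathcal C$ satisfies $|v|\le c$ and $|\Delta v|\le c$. Since $\mathcal C$ is pointed, there is a linear function $\ell$ with $\ell(z)\ge|z|$ on $\mathcal C$. Lemma 2.2, applied to $\ell\circ v$, gives
$$|v(x)|\le c\,(\rho^2+|x|^2),\quad x\in B_{\delta/2},\qquad\text{where }\rho:=|v(0)|^{1/2}. \tag{13}$$

We claim that there is a linear mapping $\Theta'$, with $\|\Theta'\|\le\rho$, such that for $x\in B_{\delta/2}$, all $\eta$ and all $\mu\in N_{\mathcal C}(v(x))$,
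$$|\langle\eta,v(x)-v(0)\rangle|\le c\big(|\Theta'\eta|\,|x|+|\eta|\,|x|^2\big),\qquad|\Theta'\mu|\le c\,|x|\,|\mu|. \tag{14}$$

If $\rho=0$, take $\Theta'=0$ and use (13). This is always the case when $k=0$, so that case needs no induction hypothesis.

Suppose that $\rho>0$. Since $\rho\le c$, there is $\theta\in(0,1]$, independent of $u$, with $\theta\rho\le\delta/4$. The mapping
$$\tilde v(x):=\rho^{-2}v(\theta\rho x),\qquad x\in B_2,$$
takes values in $\mathcal C$. By (13) we have $|\tilde v|\le c$. Also $|\Delta\tilde v|\le c$, and hence $\|D\tilde v\|\le c$ in $B_1$. The point $\tilde v(0)$ belongs to the compact set $\{z\in\mathcal C:|z|=1\}$. By Lemma 4.1 the induction hypothesis applies to $\tilde v$ and gives a mapping $\tilde\Theta$. Its constant is uniform because only finitely many cones occur.

Put $\Theta':=\rho\tilde\Theta$. For $|x|<\theta\rho$, the inequalities (14) are the rescaled inequalities (11) and (12) for $\tilde v$, because $N_{\mathcal C}(tz)=N_{\mathcal C}(z)$ for $t>0$. For $|x|\ge\theta\rho$ they follow from (13) and $\|\Theta'\|\le\rho$. This proves the claim.

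Now let $J:=D\Xi(u(0))$. Every $\xi\in\mathbb E$ has a unique decomposition $\xi=J^\top\eta+\zeta$ with $\zeta\in\ker J$, and $|\eta|\le c|\xi|$. Define
$$\Theta\xi:=(\zeta,\Theta'\eta).$$
Then $\|\Theta\|\le c$. By Taylor's formula, $|J(u(x)-u(0))-(v(x)-v(0))|\le c|x|^2$. Hence
$$|\langle\xi,u(x)-u(0)\rangle|\le A|\zeta|\,|x|+|\langle\eta,v(x)-v(0)\rangle|+c|\eta|\,|x|^2,$$
and (11) follows from (14).

Finally, let $\nu\in N_K(u(x))$. By (10), $\nu=D\Xi(u(x))^\top\mu$ with $\mu\in N_{\mathcal C}(v(x))$ and $|\mu|\le c|\nu|$. Thus $|\nu-J^\top\mu|\le c|x|\,|\nu|$. Since $\Theta J^\top\mu=(0,\Theta'\mu)$, inequality (12) also follows from (14). □

**Theorem 4.3.** *Let $K$ be a cone reducible closed convex set, and let $u$ solve (2) with $\|u\|_\infty+\|f\|_\alpha\le M$. Then $Du$ is Lipschitz continuous in $B_{1/2}$, with a constant depending only on $n$, $\alpha$, $K$ and $M$.*

**Proof.** We work in $B_4$. By Lemma 2.1, $|\Delta u|\le2M$, and so $\|Du\|\le CM$ in $B_1$. Apply Proposition 4.2 with $S:=\{y\in K:|y|\le M\}$.

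Let $\{\xi_i\}$ be an orthonormal basis of eigenvectors of $\Theta^\top\Theta$, with eigenvalues $\rho_i^2$, where $\rho_i\in[0,1]$. Then
$$|\Theta\xi_i|=\rho_i\qquad\text{and}\qquad\rho_i|\langle\xi_i,\nu\rangle|\le|\Theta\nu|\quad\text{for all }\nu\in\mathbb E.$$
By (3), (11) and (12), the functions $w:=\langle\xi_i,u\rangle$, $g:=\langle\xi_i,f\rangle$ and $\mu:=\langle\xi_i,\nu\rangle$ satisfy the assumptions of Lemma 2.4 with $\rho=\rho_i$. Thus each coordinate of $\mathcal R_u(x)$ is bounded by a constant times $|x|^2$. Remark 2.5 completes the proof. □

The theorem applies to polyhedra and to convex sets with interior points and $C^2$ boundary, which are clearly cone reducible. The next two examples are also known to be cone reducible (see [2], [7], [15]). We recall the short arguments. Note that pointedness in Definition 1.1 can always be arranged by factoring out the lineality space of the cone.

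**Example 4.4.** Let $\bar X\in\mathbb S^{p\times p}$ have distinct eigenvalues $\mu_1>\dots>\mu_q$, and let the columns of $\bar E_j$ form an orthonormal basis of the $j$-th eigenspace. By [16, Section 3] there are symmetric matrix valued mappings $\Gamma_j$, analytic near $\bar X$, such that $\Gamma_j(\bar X)=0$ and
$$D\Gamma_j(\bar X)H=\bar E_j^\top H\bar E_j,\qquad\sigma(X)=\sigma(\bar X)+\big(\sigma(\Gamma_1(X)),\dots,\sigma(\Gamma_q(X))\big). \tag{15}$$

Let $\mathcal D\subset\mathbb R^p$ be a permutation invariant convex polyhedron. The set $K:=\{X:\sigma(X)\in\mathcal D\}$ is convex by Davis's theorem [8]. Near $\bar X\in K$ it is the inverse image, under the submersion $(\Gamma_1,\dots,\Gamma_q)$, of the closed cone
$$\big\{(Y_1,\dots,Y_q):(\sigma(Y_1),\dots,\sigma(Y_q))\in T_{\mathcal D}(\sigma(\bar X))\big\}.$$
This cone is convex, since it consists of the tuples for which $\bar X+t\sum_j\bar E_jY_j\bar E_j^\top\in K$ for small $t>0$.

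Theorem 4.3 therefore applies, for instance, to the constraints $0\preceq U\preceq I_p$, to the trace norm ball, and to the constraints $\operatorname{tr}U=0$, $U\succeq-\frac13I_3$ of liquid crystal theory. □

**Example 4.5.** Let $K:=\{y:G(y)\succeq0\}$, where $G:\mathbb E\to\mathbb S^{p\times p}$ is affine. The constraint is *nondegenerate* at $y\in K$ if the mapping $h\mapsto E^\top(DG(y)h)E$ is onto the symmetric matrices of the corresponding size, where the columns of $E$ form an orthonormal basis of $\ker G(y)$.

If this holds and $\bar X:=G(y)$ is singular, then by (15) the mapping $\Gamma_q\circ G$ reduces $K$ to a semidefinite cone. If $G(y)$ is nonsingular, then $y$ is an interior point. Nondegeneracy means that $G$ is transversal to the manifold of matrices with the same rank as $G(y)$. By Sard's theorem, for any fixed linear part of $G$ and almost every $G(0)$, it holds at all points of $K$. Theorem 4.3 applies to all these sets. □

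**Remark 4.6.** A variable obstacle $U\succeq\Psi(x)$ with $\Psi\in C^{2,\alpha}$ is reduced to (1) by subtracting $\Psi$. Locally Lipschitz loads $f(x,u)$ are also covered, for bounded solutions. Indeed, Lemma 2.1 shows that $u$ is of class $C^1$, and then $x\mapsto f(x,u(x))$ is locally Lipschitz continuous. □

## 5. General convex sets

For an arbitrary function with bounded Laplacian, $Q_w(r)$ may grow like $\log(1/r)$. For solutions of (2), convexity makes each dyadic increment of $Q$ almost orthogonal to its current value. This reduces the growth to the square root.

**Theorem 5.1.** *Let $K\subset\mathbb E$ be any closed convex set, and let $u$ solve (2) with $\|u\|_\infty+\|f\|_\alpha\le M$. Then, with $C$ depending only on $n$ and $\alpha$,*
$$\|Du(x)-Du(x')\|\le CM\,|x-x'|\sqrt{\log\frac2{|x-x'|}},\qquad x,x'\in B_{1/2},\ x\ne x'. \tag{16}$$

**Proof.** Dividing $u$, $f$ and $K$ by $M$, we may take $M=1$. We work in $B_4$. Fix indices $k,l\in\{1,\dots,n\}$ and define $q(r)\in\mathbb E$ by requiring $\langle\xi,q(r)\rangle$ to be the $(k,l)$ entry of $Q_{\langle\xi,u\rangle}(r)$ for every $\xi\in\mathbb E$. By (6), $|q(1)|\le C$.

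Let $|x|<r\le1$ and let $\xi\in N_K(u(x))$ be a unit vector. The function $\varphi(y):=\langle\xi,u(x)-u(y)\rangle$ is nonnegative in $B_4$, vanishes at $x$ and satisfies $|\Delta\varphi|\le2$. By Lemma 2.2, $\varphi\le Cr^2$ in $B_{r/2}$. Then (6) gives $|\langle\xi,q(r)\rangle|\le C$. For the multiplier in (3) this means that
$$|\langle\nu(x),q(r)\rangle|\le C\qquad\text{for a.e. }x\in B_r. \tag{17}$$

By (4),
$$q(r/2)-q(r)=\int_{r/2<|x|<r}\partial_{kl}\Phi(x)\,\big(\nu(x)+f(x)-f(0)\big)\,dx.$$
This vector has norm at most $C$. By (17), its scalar product with $q(r)$ is at most $C+Cr^\alpha|q(r)|$. The numbers $a_j:=1+|q(2^{-j})|^2$ therefore satisfy
$$a_{j+1}\le(1+C2^{-j\alpha})\,a_j+C,$$
and hence $a_j\le C(j+1)$.

For $0<|x|\le1/2$ choose $j\ge0$ with $2^{-j-2}<|x|\le2^{-j-1}$. Applying (5), with $r=2^{-j}$, to $\langle\xi,u\rangle$ for all unit vectors $\xi$, we obtain
$$|\mathcal R_u(x)|\le C|x|^2\sqrt{\log(2/|x|)}.$$
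Now (16) follows by Remark 2.5. □

We finish by showing that (16) is sharp. Identify $\mathbb C$ with $\mathbb R^2$. For $y=(a,w,s)\in\mathbb C\times\mathbb C\times\mathbb R$ put
$$b(y):=2sw-a^2,\qquad\psi(y):=|y|^2+|b(y)|,\qquad K:=\{(y,z)\in\mathbb R^5\times\mathbb R:z\ge\psi(y)\}. \tag{18}$$

To see that $K$ is given by a linear matrix inequality, let
$$H(w):=\begin{pmatrix}\operatorname{Re}w&\operatorname{Im}w\\ \operatorname{Im}w&-\operatorname{Re}w\end{pmatrix},\qquad Z(y):=\big[\,sI_2+H(w),\ \sqrt2\,ia\,\big],$$
where $ia$ is regarded as a real column vector. The $2\times3$ matrix $Z(y)$ is linear in $y$, and $Z(y)Z(y)^\top=|y|^2I_2+H(b(y))$ has largest eigenvalue $\psi(y)$. Thus $(y,z)\in K$ if and only if
$$\begin{pmatrix}zI_2&Z(y)\\Z(y)^\top&I_3\end{pmatrix}\succeq0.$$
This inequality is strict at $(0,1)$, but it is degenerate at the origin in the sense of Example 4.5.

**Theorem 5.2.** *Let $n\ge3$ and let $K\subset\mathbb R^6$ be the set (18). There is a bounded solution $u$ of (2), with a constant load, such that in no neighborhood of the origin does $Du$ have a modulus of continuity $o\big(t\sqrt{\log(1/t)}\big)$. In particular, $u$ is not of class $C^{1,1}$ near the origin.*

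The mechanism is the following. The constraint pushes $w$ towards $a^2/(2s)$ with a force proportional to $s$. At distance $r$ from the line $\{a=0\}$ this creates second derivatives of order $\min\{1/s,\ s\log(1/r)\}$, and the worst value of $s$ gives $\sqrt{\log(1/r)}$.

**Proof.** By Lemma 2.1, a solution remains a solution when we add variables on which it does not depend. So let $n=3$. Write $x=(\zeta,t)\in\mathbb C\times\mathbb R$ and $\zeta=re^{i\theta}$.

We will fix a small $\eta\in(0,1)$, and then a small $\delta>0$. The positive constants $C$ and $c$ below are independent of both. Let $u=(y,z)$ be the unique solution of (2) with load $(0,\eta)$ and the boundary values of $(y_0,\psi(y_0))$, where
$$y_0(x):=\delta\,(\zeta,0,t).$$
By Lemma 2.1,
$$\Delta y=\lambda g,\qquad\Delta z=\eta-\lambda,\qquad g\in\partial\psi(y),\qquad0\le\lambda\le\eta, \tag{19}$$
and $\lambda=0$ a.e. on $\{z>\psi(y)\}$. Here $g=2y+Db(y)^\top\mu$, where $|\mu|\le1$ and $\mu=b/|b|$ if $b\ne0$. In particular $|g|\le4|y|$. The boundary values are smooth, so $u$ is of class $C^1$ on the closed ball.

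*Step 1: symmetry and first order bounds.* The problem is invariant under the following transformations:

- the rotations $\zeta\mapsto e^{i\gamma}\zeta$, with $(a,w)\mapsto(e^{i\gamma}a,e^{2i\gamma}w)$;
- simultaneous conjugation of $\zeta$, $a$ and $w$;
- the reflection $t\mapsto-t$, with $(w,s)\mapsto(-w,-s)$.

By uniqueness, $a=Re^{i\theta}$ and $w=We^{2i\theta}$, where $R$, $W$ and $s$ are real functions of $(r,t)$. Moreover $W$ and $s$ are odd in $t$, and $a=w=0$ on the axis $\{r=0\}$.

Since $y_0$ is harmonic, (19) gives $\|y-y_0\|_{C^1(B_1)}\le C\eta\|y\|_\infty$. We can therefore fix $\eta$, independently of $\delta$, so that $\|D(y-y_0)\|\le\delta/2$. Then
$$\tfrac12\delta r\le R\le2\delta r,\qquad|W|\le\delta r,\qquad\tfrac12\delta t\le s\le2\delta t\quad(t\ge0). \tag{20}$$
We have $b=(2sW-R^2)e^{2i\theta}$. Away from the axis, the equation for $w$ becomes
$$\mathcal LW:=\Delta W-\frac{4W}{r^2}=2\lambda\,(W+sm), \tag{21}$$
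where $|m|\le1$, and $m=\operatorname{sign}(2sW-R^2)$ wherever $2sW\ne R^2$.

*Step 2: we show that*
$$|b(y)|\le C\delta^2r^2\quad\text{in }B_{1/2}. \tag{22}$$
By (20) it suffices to bound $|sW|$, and the bound is clear when $r\ge|t|/2$. By symmetry it remains to consider points with $t=\tau\in(0,\frac12)$ and $r<\tau/2$.

Let $\mathcal B$ be the ball with center $(0,\tau)$ and radius $\tau/2$, and let $x_\pm$ be its poles on the axis. Put
$$V(x):=8\delta\tau^4r^2\big(|x-x_+|^{-5}+|x-x_-|^{-5}\big).$$
The functions $\zeta^2|x-x_\pm|^{-5}$ are harmonic, so $\mathcal LV=0$ away from the axis. On $\partial\mathcal B$ the distance to the nearer pole is at most $\sqrt2\,r$. Hence $V\ge\delta r\ge|W|$ on $\partial\mathcal B\setminus\{x_\pm\}$.

In $\mathcal B$ we have $V\ge16\delta r^2/\tau$ and $s\ge\delta\tau/4$. At points where $W>V$ it follows that $2sW>R^2$, and so $\mathcal LW\ge0$ by (21). Thus $W-V$ is subharmonic on the open set $\{x\in\mathcal B:r>0,\ W>V\}$. Its upper limits at the boundary of this set are nonpositive, including at points of the axis, where $W$ vanishes. By the maximum principle the set is empty.

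At points where $W<-V$ we have $m=-1$ and $\mathcal LW\le0$, and the same argument applies. So $|W|\le V$ in $\mathcal B$. For $t=\tau$ this gives $|W|\le C\delta r^2/\tau$, and (22) follows.

*Step 3: the multiplier is positive on average at every scale.* Put $\varphi:=z-|y|^2$, so that $\varphi\ge|b(y)|$. By (19) and Step 1,
$$|\Delta\varphi-(\eta-\lambda)|\le C\delta^2. \tag{23}$$
The function $z$ is subharmonic, so $\varphi\le z\le2\delta^2$.

Let $x_0:=(0,\tau)$ with $0<\tau\le1/4$. By (22) there is an absolute constant $C_1$ such that $V_1(x):=C_1\delta^2|x-x_0|^2$ satisfies $V_1\ge|b(y)|$ in $B_{1/2}$ and $V_1\ge\varphi$ on $\partial B_{1/2}$. On the set $\{\varphi>V_1\}\cap B_{1/2}$ we have $z>\psi(y)$, and hence $\lambda=0$. There $\Delta(\varphi-V_1)\ge\eta-C\delta^2>0$ if $\delta$ is small. The maximum principle gives
$$0\le\varphi(x)\le C_1\delta^2|x-x_0|^2,\qquad x\in B_{1/2}.$$

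Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$ and compact support in $B_1\cap\{r>1/2\}$. Multiply (23) by $\chi((x-x_0)/\rho)$ and integrate by parts twice. For $0<\rho\le1/4$ we obtain
$$\int_{B_\rho(x_0)\cap\{r>\rho/2\}}\lambda\ \ge\ \Big(\eta\int\chi-C\delta^2\Big)\rho^3\ \ge\ c\,\eta\rho^3, \tag{24}$$
provided $\delta$ is small enough. We now fix such a $\delta$.

*Step 4: growth of $w$.* Suppose that $Du$ has a modulus of continuity $o\big(t\sqrt{\log(1/t)}\big)$ near the origin. The function $w$ is even in $\zeta$, so both $w$ and $D_\zeta w$ vanish on the axis. It follows that
$$|W(x)|=o\big(r^2\sqrt{\log(1/r)}\big)\qquad\text{as }x\to0,\ r>0. \tag{25}$$

With $x_0=(0,\tau)$, define
$$I(\rho):=\rho^{-6}\int_{\partial B_\rho(x_0)}r^2W\,dS.$$
We have $r^2W=\bar\zeta^{\,2}w$, and $\bar\zeta^{\,2}$ is harmonic and homogeneous of degree two about $x_0$. Green's formula therefore gives
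$$I'(\rho)=\rho^{-6}\int_{B_\rho(x_0)}r^2\,\mathcal LW\,dx. \tag{26}$$

Let $\tau$ be small, put $\ell:=\tau^{-2}$, and let $e^{-2\ell}\le\rho\le e^{-\ell}$. In $B_\rho(x_0)$ we have $\delta\tau/4\le s\le3\delta\tau$ and $|W|\le\delta\tau/8$.

On the part of this ball where $r\ge e^{-3\ell}$, relation (25) gives $|2sW|=o(1)\,r^2$, uniformly as $\tau\to0$. Hence $2sW<R^2$ there, and (21) gives $\mathcal LW\le-\lambda\delta\tau/4$. This part contains the domain of integration in (24). On the rest of the ball we have $|\mathcal LW|\le C\eta\delta\tau$. Consequently
$$\int_{B_\rho(x_0)}r^2\,\mathcal LW\,dx\le-c\,\eta\delta\tau\rho^5+C\eta\delta\tau\rho\,e^{-12\ell}.$$
Since $\rho^4\ge e^{-8\ell}$, the last term is absorbed for small $\tau$. By (26), $I'(\rho)\le-c\,\eta\delta\tau/\rho$, and so
$$I(e^{-2\ell})-I(e^{-\ell})\ge c\,\eta\delta\tau\ell=c\,\eta\delta/\tau.$$
On the other hand, (25) shows that both terms on the left are $o(\sqrt\ell)=o(1/\tau)$ as $\tau\to0$. This contradiction proves the theorem. □

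The construction uses three independent variables. We do not decide here whether (16) is sharp for $n=2$.

## References

[1] J. Andersson, E. Lindgren, H. Shahgholian: *Optimal regularity for the no-sign obstacle problem*, Comm. Pure Appl. Math. 66 (2013) 245–262.

[2] J. F. Bonnans, A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).

[3] H. Brezis, D. Kinderlehrer: *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J. 23 (1974) 831–844.

[4] H. Brezis, G. Stampacchia: *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France 96 (1968) 153–180.

[5] L. A. Caffarelli: *The obstacle problem revisited*, J. Fourier Anal. Appl. 4 (1998) 383–402.

[6] M. Chipot, G. Vergara-Caffarelli: *The N-membranes problem*, Appl. Math. Optim. 13 (1985) 231–249.

[7] Y. Cui, C. Ding, X. Zhao: *Quadratic growth conditions for convex matrix optimization problems associated with spectral functions*, SIAM J. Optimization 27 (2017) 2332–2355.

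[8] C. Davis: *All convex invariant functions of hermitian matrices*, Arch. Math. 8 (1957) 276–278.

[9] F. Duzaar: *Variational inequalities and harmonic mappings*, J. Reine Angew. Math. 374 (1987) 39–60.

[10] A. Figalli, S. Kim, H. Shahgholian: *Constraint maps with free boundaries: the obstacle case*, Arch. Ration. Mech. Anal. 248 (2024).

[11] J. Frehse: *On the regularity of the solution of a second order variational inequality*, Boll. Un. Mat. Ital. (4) 6 (1972) 312–315.

[12] Z. Geng, J. Tong: *Regularity of minimizers of a tensor-valued variational obstacle problem in three dimensions*, Calc. Var. Partial Differential Equations 59 (2020).

[13] D. Gilbarg, N. S. Trudinger: *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin (1983).

[14] O. Savin, H. Yu: *On the multiple membranes problem*, J. Funct. Anal. 277 (2019) 1581–1602.

[15] A. Shapiro: *First and second order analysis of nonlinear semidefinite programs*, Math. Programming 77 (1997) 301–320.

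[16] A. Shapiro: *On the differentiability of symmetric matrix valued functions*, J. Convex Analysis 30 (2023) 1307–1317.

[17] D. Sun, J. Sun: *Semismooth matrix-valued functions*, Math. Oper. Research 27 (2002) 150–169.
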